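\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}[1]{\textnormal{\scshape #1}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Online Busy Time Scheduling of Uniform Jobs: A Tight Deterministic Bound for Parallelism at Least 17}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Bound for Online Busy Time Scheduling of Uniform Jobs}
\institute{}
\maketitle

\begin{abstract}
We consider online busy time scheduling of flexible jobs with uniform processing times.
Each job becomes known at its release time and has to run without interruption, before its deadline, on one of an unlimited number of identical machines.
A machine runs at most $g$ jobs at once, and we pay for all the time during which it is not empty.
For deterministic algorithms without lookahead and finite $g\ge2$, Albers and van der Heijden placed the best competitive ratio between $\sqrt2$ and $2$.
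A lower bound of $2$ was known only for $g=\infty$.

We show that the deterministic ratio is exactly $2$ for every $g\ge17$, so their algorithm cannot be improved for any such $g$.
Our adversary builds a backlog of jobs that the algorithm has finished and the offline schedule has postponed, and it controls this backlog through a price.
We also raise the lower bound for all the remaining $g\geq 2$, for example to $1.59$ for $g=3$ and to $1.69$ for $g=4$.
Some condition on $g$ is necessary for the ratio to be $2$: for $g=2$ it lies between $1.42$ and the golden ratio.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A rented or powered machine often costs the same whether it runs one job or many.
Busy time scheduling asks how to group jobs so that little of this cost is wasted.

An instance is a set $J$ of jobs, where job $j$ has a real release time $r_j$ and a real deadline $d_j$.
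In this paper the jobs are \emph{uniform}, and we scale time so that every processing time is $1$.
We call $e_j=d_j-1$ the \emph{starting deadline} of $j$.
Jobs are \emph{flexible}, meaning that any $e_j\ge r_j$ is allowed, and a job with $e_j=r_j$ is \emph{rigid}.
A schedule chooses for each job a machine and a start time $s_j\in[r_j,e_j]$, and the job occupies that machine during $[s_j,s_j+1)$.
The supply of machines is unlimited, but no machine may run more than $g$ jobs at the same time.
A machine is \emph{busy} while it runs a job, and the cost of a schedule is the busy time summed over the machines.

An online algorithm learns of job $j$ and its deadline at time $r_j$.
It has to commit to a machine only when it starts the job.
All algorithms in this paper are deterministic, have no lookahead, and cannot restart jobs.
An algorithm is \emph{$\rho$-competitive} if there is a constant $\beta$ such that $ALG\le\rho\cdot OPT+\beta$ on all instances, where $ALG$ is its cost and $OPT$ is the optimal offline cost.
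We write $R(g)$ for the infimum of the ratios achievable for uniform jobs and parallelism $g$.

With arbitrary processing times, Winkler and Zhang proved the offline problem NP-hard \cite{WZ03}, and Chang et al.\ gave a $3$-approximation \cite{CKM17}.
Online, Shalom et al.\ proved a lower bound of $g$ on the absolute competitive ratio, using jobs of many different lengths \cite{SVWYZ14}.
For $g=\infty$, Ren and Tang \cite{RT17} and Koehler and Khuller \cite{KK17} obtained constant ratios.

Albers and van der Heijden \cite{AH24} studied uniform jobs.
They gave a $2$-competitive algorithm, \alg{UniformScheduler}, for every finite $g$, and a lower bound of $\sqrt2$ that already applies to $g=2$.
For $g=\infty$ they stated a tight bound of $2$.
Liu, Khuller and Tang \cite{LKT26} pointed out a flaw in the proof of that lower bound and gave a correct proof, crediting Calinescu.
They also showed that randomization or restarts beat $2$ when $g=\infty$.
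Their deterministic construction reaches $2-O(1/K)$ with offline schedules that run $O(K)$ jobs at once.
Its analysis therefore yields $R(g)\ge2-O(1/g)$, but not the value $2$ for any fixed $g$.
Calinescu et al.\ \cite{CDKZ24} proved a lower bound of $2$ for unit jobs on heterogeneous machines, which depends on the choice between machine types.

\subsection{Our contributions}
These results leave room for an algorithm that uses the finite capacity to achieve a ratio such as $2-\Theta(1/g)$.
Our main result rules this out: $R(g)=2$ for every $g\ge17$ (Theorem~\ref{thm:large}).
Thus \alg{UniformScheduler} is an optimal deterministic algorithm for all these $g$.

For smaller parallelism we prove an explicit lower bound that exceeds $\sqrt2$ for every $g\ge3$ (Theorem~\ref{thm:small}).
For $g=2$ we prove a lower bound of $1.42$ and give a $\varphi$-competitive algorithm, where $\varphi=\frac{1+\sqrt5}{2}$ (Theorem~\ref{thm:two}).
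In particular, the main result does not extend to all $g\ge2$.
Table~\ref{tab:results} lists some of the bounds.
We do not determine $R(g)$ for $2\le g\le16$, and we do not claim that $17$ is the smallest possible threshold.

\begin{table}[htb]
\centering
\caption{Bounds on $R(g)$, with lower bounds rounded down. The upper bound of $2$ is from \cite{AH24}. All other entries are proved here.}\label{tab:results}
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{l|ccccccccc}
$g$ & 2 & 3 & 4 & 5 & 6 & 8 & 12 & 16 & $\ge17$\\\hline
lower bound & 1.42 & 1.59 & 1.69 & 1.75 & 1.79 & 1.84 & 1.89 & 1.92 & 2\\
upper bound & $\varphi$ & 2 & 2 & 2 & 2 & 2 & 2 & 2 & 2
\end{tabular}
\end{table}

We take two ideas from the adversaries for $g=\infty$ \cite{AH24,LKT26}.
They offer flexible jobs one at a time until the algorithm declines to extend its busy interval, and they compare it with two offline schedules that use alternate busy intervals.
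For fixed $g$ this is not enough.
If the offers come in quick succession, the algorithm fills its machine and wastes almost nothing.
If they are spaced apart, the offline schedules pay for the spacing.

We let the offline schedule carry jobs forward for the rest of the instance.
The adversary can then punish an algorithm that starts flexible jobs early, by overflowing its machine with rigid jobs.
This creates an offline backlog.
Once there is a backlog, spare offline capacity has value, and this value pays for spacing the offers apart.
We balance the two effects with a price proportional to the backlog.
The analysis of the price is the drift-plus-penalty argument from queueing control \cite{Neely10}, applied here by the adversary.

Section~\ref{sec:framework} develops this framework.
Section~\ref{sec:large} treats large parallelism and Section~\ref{sec:small} treats small parallelism.

\section{Adversaries with a backlog}\label{sec:framework}
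In Section~\ref{sec:rounds} we divide the game into rounds and state what the adversary should achieve in one round.
In Section~\ref{sec:backlog} we show that this implies a lower bound on $R(g)$.
Throughout, $g\ge2$ is finite and $\mathcal A$ is an arbitrary deterministic online algorithm.

\subsection{Rounds and plans}\label{sec:rounds}
The adversary uses rigid jobs and \emph{probes}.
A probe is a job with a distant deadline, which we specify in the proof of Lemma~\ref{lem:backlog}.
In each step the adversary releases either one probe or a group of simultaneous rigid jobs, and then waits until $\mathcal A$ has started them.
Let $z$ be the latest time at which $\mathcal A$ has started a job.
The next release will always be strictly after $z$.
If it is a probe, we call the probe \emph{accepted} if $\mathcal A$ starts it before $z+1$, on any machine, and \emph{refused} otherwise.

A \emph{round} begins when $\mathcal A$ starts a job $f$ after all earlier jobs have finished.
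We call $f$ the \emph{flag job} of the round.
The round also contains the probes accepted afterwards and any rigid jobs released while $f$ is running.
It ends in one of two ways.
\begin{itemize}
\item A probe is refused. This probe is the next flag job.
\item The adversary \emph{stops} the round by releasing a rigid job at time $z+1$. This rigid job is the next flag job.
\end{itemize}
Different rounds occupy disjoint time intervals in the schedule of $\mathcal A$.

Within a round, we measure time from the start of $f$.
Let $n$ be the number of jobs of the round started so far, including $f$, and let $c$ be the busy time that $\mathcal A$ incurs for them.
Initially $n=1$, $z=0$ and $c=1$.
The jobs of the round cover $[0,z+1)$, so we always have $c\ge1+z$.
A probe accepted at time $z'$ is the only job so far that runs during $[z+1,z'+1)$.
Hence \emph{an acceptance increases $c$ by at least as much as it increases $z$}.

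We now describe the offline side.
A \emph{slot} is a half-open unit interval on a machine.
A \emph{plan} $P$ is a finite multiset of slots, with at most $g$ slots overlapping at any time on any machine, together with an assignment of some jobs to distinct slots inside their windows.
Slots without a job are \emph{vacant}.
Let $C(P)$ be the busy time obtained if every slot is occupied, and let $N(P)$ be the number of slots.
For a \emph{price} $\lambda\ge0$, the value of the plan is
\[
\val(P)=C(P)-\lambda N(P).
\]
For example, a \emph{batch} is a new machine with $g$ identical slots.
Adding a batch changes the value by $1-g\lambda$.

A \emph{phase} is a sequence of rounds played at one price.
At the beginning of each round the adversary holds two plans.
Plan $P^-$ assigns exactly the jobs of the earlier rounds of the phase that are not accepted probes.
Plan $P^+$ assigns these jobs and the current flag job $f$.
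We set
\[
v=\val(P^+)-\val(P^-),\qquad \Phi=\val(P^+)+\val(P^-).
\]
One choice of $P^+$ is always available: add to $P^-$ a batch that holds $f$ at the time when $\mathcal A$ starts $f$.
We call this the \emph{default} choice, and we use another one only if it has smaller value.
Therefore
\begin{equation}\label{eq:v}
v\le1-g\lambda .
\end{equation}
In the first round of a phase, $P^-$ is empty and $P^+$ is the default.

\begin{definition}\label{def:strategy}
Let $\rho>0$.
A \textbf{$\rho$-strategy} takes any $\lambda\ge0$, any $\epsilon\in(0,1]$ and any two plans as above.
It plays one round and produces the plans for the next round, such that the following holds whatever the algorithm does.
\begin{description}
\item[(S1)] The round has at most $3g$ jobs. Each release takes place in $(z,z+2]$, for the current value of $z$.
\item[(S2)] Each new plan is one of the old plans with at most $2g$ slots added. The added slots start no earlier than $\mathcal A$ starts $f$ and no later than $\mathcal A$ starts the next flag job.
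\item[(S3)] The change $\Delta\Phi$ of $\Phi$ and the final values of $n$ and $c$ satisfy
\[
\Delta\Phi+2\lambda n\le\frac2\rho\,c+3\epsilon .
\]
\end{description}
\end{definition}

In (S3), each of the two plans is charged $\lambda$ per job and is refunded $\lambda$ per slot.
The next lemma gives the plan updates for rounds that use only probes.

\begin{lemma}\label{lem:endings}
Suppose that all jobs of a round other than $f$ are accepted probes.
Then the plans can be updated, respecting \textnormal{(S2)}, so that
\begin{enumerate}
\item[(a)] $\Delta\Phi=v+1-g\lambda$ if the adversary stops the round, and
\item[(b)] $\Delta\Phi\le1+\theta-g\lambda$ if a probe released at time $\theta$ is refused.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases the new $P^-$ is the old $P^+$.
In case (a), the new $P^+$ is the default, which gives the stated change.
In case (b), we add one machine to the old $P^-$.
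It has $g-1$ slots $[0,1)$, one of which holds $f$, and one slot $[\theta,\theta+1)$, which holds the refused probe.
This machine adds at most $1+\theta-g\lambda$ to the value.
The new $P^+$ is the better of this plan and the default.
\qed
\end{proof}

\subsection{Controlling the backlog}\label{sec:backlog}
The plans leave the accepted probes unassigned.
We place these probes in vacant slots of later phases, and choose the prices so that the charges cover whatever remains at the end.

\begin{lemma}\label{lem:backlog}
If a $\rho$-strategy exists for parallelism $g$, then $R(g)\ge\rho$.
\end{lemma}
\begin{proof}
Fix an integer $K\ge1$, and let $\epsilon=1/(3K)$ and $B=4gK$.
The adversary plays $T\ge B^2$ phases of $K$ rounds each.
A phase begins with a rigid flag job, and its last job is the flag job produced by its $K$-th round.
The next phase begins one time unit after $\mathcal A$ starts this last job.

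Let $P_t$ be the final plan $P^+$ of phase $t$.
It assigns every job of the phase except the accepted probes.
Let $D_t$ be the number of these probes and $V_t$ the number of vacant slots of $P_t$.
By (S1) and (S2), the phase has $n_t\le3gK+1\le B$ jobs, and $N(P_t)\le g+2gK\le B$.
Thus $D_t,V_t\le B$.
The price in phase $t$ is $\lambda_t=Q_t/B^2$, where the \emph{backlog} $Q_t$ is defined by
\[
Q_1=0,\qquad Q_{t+1}=\max\{Q_t-V_t,0\}+D_t .
\]

\emph{Deadlines.}
The instance has at most $M=TB$ jobs.
Number them in order of release, and let $L_i=4^{M-i+1}$.
If job $i$ is a probe, it receives the starting deadline $e_i=r_i+L_i$.
Let $s_i$ be the time at which $\mathcal A$ starts job $i$, and let $\tau$ be the last of these times.
By (S1) we have $s_j\le s_{j-1}+2+L_j\le s_{j-1}+\frac32L_j$ for all $j\ge2$.
An accepted probe $i$ has $s_i<r_i+1$, and therefore
\[
\tau\le r_i+1+\frac32\sum_{j=i+1}^{M}L_j\le r_i+\frac14L_i+\frac12L_i<e_i .
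\]
By (S2), all slots of later phases start in $[r_i,\tau]$, so probe $i$ fits into any of them.

\emph{The offline schedule.}
Run the plans $P_1,\dots,P_T$ on separate machines.
For $t=1,\dots,T$, fill as many vacant slots of $P_t$ as possible with unassigned probes of earlier phases.
Exactly $Q_{t+1}$ probes are unassigned after phase $t$.
Giving each of the last $Q_{T+1}$ probes its own machine shows that
\begin{equation}\label{eq:opt}
OPT\le\sum_{t=1}^TC(P_t)+Q_{T+1}.
\end{equation}

\emph{One phase.}
Let $ALG_t$ be the cost of $\mathcal A$ in phase $t$.
The phase begins with $\Phi=1-g\lambda_t$.
Summing (S3) over its rounds shows that the final value $\Phi_t$ satisfies
\[
\Phi_t+2\lambda_t(n_t-1)\le1-g\lambda_t+\frac2\rho ALG_t+1 .
\]
By (\ref{eq:v}) we have $2\val(P_t)\le\Phi_t+1-g\lambda_t$.
Together these give $\val(P_t)+\lambda_tn_t\le ALG_t/\rho+3/2$.
Since $n_t-N(P_t)=D_t-V_t$, this means that
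\begin{equation}\label{eq:phase}
C(P_t)+\lambda_t(D_t-V_t)\le\frac{ALG_t}{\rho}+\frac32 .
\end{equation}

\emph{All phases.}
The definition of the backlog implies
\[
Q_{t+1}^2\le(Q_t-V_t)^2+2Q_tD_t+D_t^2\le Q_t^2+2Q_t(D_t-V_t)+2B^2 .
\]
We divide by $2B^2$, sum over $t$, and use $(Q_{T+1}-B^2)^2\ge0$ to obtain
\begin{equation}\label{eq:drift}
\sum_{t=1}^T\lambda_t(D_t-V_t)\ge\frac{Q_{T+1}^2}{2B^2}-T\ge Q_{T+1}-\frac{B^2}{2}-T .
\end{equation}
Every round costs $\mathcal A$ at least $1$, so $ALG\ge KT$.
Now (\ref{eq:opt}), (\ref{eq:phase}) and (\ref{eq:drift}) yield
\[
OPT\le\frac{ALG}{\rho}+\frac52T+\frac{B^2}{2}\le\frac{ALG}{\rho}+3T\le\Bigl(\frac1\rho+\frac3K\Bigr)ALG .
\]
Given $\rho'<\rho$, choose $K$ such that $\rho'(1/\rho+3/K)<1$.
Then $ALG-\rho'\cdot OPT$ grows without bound as $T\to\infty$, so $\mathcal A$ is not $\rho'$-competitive.
\qed
\end{proof}

\section{Large parallelism}\label{sec:large}
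We give a $2$-strategy for $g\ge17$.
The idea is that the algorithm may accept probes neither too late nor too early.
If it accepts one after roughly time $v-g\lambda$, it has already paid enough and the adversary stops.
If it accepts two before roughly time $v-2g\lambda$, the adversary overflows its machine.
These two times are only about $g\lambda$ apart.
By Lemma~\ref{lem:endings}(b), the adversary can afford to wait almost $g\lambda$ before each of the first few probes, so a few probes carry the algorithm past the later time.

A round has up to two stages.
In the \emph{first stage}, after the flag job starts and after each accepted probe, the adversary follows the first applicable rule.
\begin{enumerate}
\item If $c\ge1+v-\lambda(g-2n)$, stop.
\item If $n=3$ and $c\le1+v-\lambda(2g+2)$, enter the second stage.
\item Otherwise, release a probe at time $\theta=z+\lambda(g-2n)+\epsilon$.
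\end{enumerate}

\begin{lemma}\label{lem:first}
Let $g\ge17$.
In the first stage we always have $n\le8$, and every probe is released in $(z,z+2]$.
If the round ends in the first stage, then \textnormal{(S1)--(S3)} hold with $\rho=2$.
\end{lemma}
\begin{proof}
Suppose that Rule~3 is applied with $n\le7$.
Then $g-2n>0$, so $\theta>z$.
As Rule~1 does not apply, $z+\lambda(g-2n)\le c-1+\lambda(g-2n)<v\le1$, and hence $\theta\le2$.
If the probe is accepted, $c$ increases by at least $\lambda(g-2n)$.

If the first stage reaches $n=8$, then Rule~2 did not apply at $n=3$.
Therefore
\begin{align*}
c&>1+v-\lambda(2g+2)+\lambda\sum_{i=3}^{7}(g-2i)\\
&=1+v+\lambda(3g-52)\;\ge\;1+v-\lambda(g-16),
\end{align*}
where the last step uses $g\ge17$.
So Rule~1 applies at $n=8$.

If the round ends in this stage, we update the plans by Lemma~\ref{lem:endings}.
After a stop, Rule~1 gives $\Delta\Phi+2\lambda n=1+v-\lambda(g-2n)\le c$.
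After a refusal, $\Delta\Phi+2\lambda n\le1+\theta-\lambda(g-2n)=1+z+\epsilon\le c+\epsilon$.
\qed
\end{proof}

Now suppose that the \emph{second stage} is entered.
Since Rule~1 did not apply, we have $c<1+v-\lambda(g-6)\le2$.
Hence $\mathcal A$ has put $f$ and both probes on one machine.
Let $x=c-1<1$ be the start time of the second probe.
Rule~2 says that
\begin{equation}\label{eq:early}
x\le v-\lambda(2g+2).
\end{equation}
The adversary chooses a time $y\in(x,1)$ with $y\le x+\epsilon$ and releases $g-2$ rigid jobs at time $y$.
Now $g+1$ jobs are running, so $\mathcal A$ needs a second machine.
At this point $c\ge(1+x)+1$ and $z=y$, which gives
\begin{equation}\label{eq:two}
c\ge2+z-\epsilon .
\end{equation}
Later acceptances preserve this inequality.
After the rigid jobs start, and after each further accepted probe, the adversary proceeds as follows.
\begin{enumerate}
\setcounter{enumi}{3}
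\item If $\mathcal A$ has used at least three machines in this round, or if $z\ge1+x$, stop.
\item Otherwise, release a probe at time $\theta=z+\epsilon$.
\end{enumerate}
The offline plans postpone the two early probes.
They can therefore run $f$ and the rigid jobs on one machine, and still have room for a refused probe.

\begin{lemma}\label{lem:second}
Let $g\ge17$.
If the round enters the second stage, then the plans can be updated so that \textnormal{(S1)--(S3)} hold with $\rho=2$.
\end{lemma}
\begin{proof}
We first count the jobs.
Whenever Rule~5 is applied, $\mathcal A$ has used only two machines and $z<1+x$.
All jobs of the round other than $f$ and the first probe were started in $[x,z]$, so they are running at time $z$.
If $z<1$, then those two jobs are running as well.
Thus, whenever Rule~5 is applied,
\begin{equation}\label{eq:count}
n\le2g\ \text{ if }z<1,\qquad n\le2g+2\ \text{ if }z\ge1 .
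\end{equation}
The round therefore ends with $n\le2g+3\le3g$, and (S1) holds.

The new $P^-$ is the old $P^-$ with one more machine.
This machine has two slots $[0,1)$, one of which holds $f$, and $g-2$ slots $[y,y+1)$, which hold the rigid jobs.
It adds $1+y-g\lambda$ to the value.
The new $P^+$ depends on how the round ends.

\emph{The adversary stops.}
If $\mathcal A$ has used three machines, then $c\ge(1+x)+2$.
If $z\ge1+x$, we apply (\ref{eq:two}).
In both cases $c\ge3+x-\epsilon$.
We take the default as the new $P^+$, so that $\Delta\Phi=2(1+y-g\lambda)+(1-g\lambda)-v$.
Using $n\le2g+3$, then $y\le x+\epsilon$ and (\ref{eq:early}), we get
\begin{align*}
\Delta\Phi+2\lambda n&\le3+2y-v+\lambda(g+6)\\
&\le3+x+2\epsilon-\lambda(g-4)\;\le\;c+3\epsilon .
\end{align*}

\emph{A probe released at $\theta=z+\epsilon$ is refused.}
We add to the old $P^-$ a machine with a slot $[0,1)$ for $f$, with $g-2$ slots $[y,y+1)$ for the rigid jobs, and with a slot $[\theta,\theta+1)$ for the refused probe.
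If $z\ge1$, this machine also receives two vacant slots, $[0,1)$ and $[\theta,\theta+1)$.
This is feasible because the two slots $[0,1)$ then end before the two slots $[\theta,\theta+1)$ begin.
The new $P^+$ is the better of this plan and the default.

The added machine has busy time at most $1+\theta$.
It has $N'=g$ slots if $z<1$, and $N'=g+2$ slots otherwise.
In both cases (\ref{eq:count}) gives $2n-g-N'\le2g+2$.
With (\ref{eq:early}) and (\ref{eq:two}) we conclude that
\begin{align*}
\Delta\Phi+2\lambda n&\le(1+y-g\lambda)+(1+\theta-\lambda N')-v+2\lambda n\\
&\le2+y+\theta-v+\lambda(2g+2)\\
&\le2+\theta+y-x\;\le\;2+z+2\epsilon\;\le\;c+3\epsilon .
\end{align*}
This proves (S3).
Every new plan has at most $2g$ added slots, which start at time $0$, $y$ or $\theta$, or together with the next flag job.
So (S2) holds as well.
\qed
\end{proof}

\begin{theorem}\label{thm:large}
For every finite $g\ge17$, no deterministic online algorithm for busy time scheduling with uniform flexible jobs has a competitive ratio below $2$.
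Consequently $R(g)=2$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:first} and~\ref{lem:second}, Rules~1--5 form a $2$-strategy.
Lemma~\ref{lem:backlog} gives $R(g)\ge2$.
The matching upper bound is the theorem of Albers and van der Heijden \cite{AH24} that \alg{UniformScheduler} is $2$-competitive for uniform jobs and every finite $g$.
\qed
\end{proof}

The instances in this proof have nested windows of exponentially different lengths.
The theorem makes no claim about instances with agreeable deadlines.

\section{Small parallelism}\label{sec:small}
In Section~\ref{sec:every} we use the framework without overflows to obtain a lower bound for every $g$.
In Section~\ref{sec:g2} we show that neither $\sqrt2$ nor $2$ is the answer for $g=2$.

\subsection{A lower bound for every parallelism}\label{sec:every}
Let $g\ge2$, and let $q=q_g$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:q}
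4(q+q^2+\dots+q^g)=g(1+2q).
\end{equation}
The solution exists and is unique, since the left side minus the right side is convex in $q$ on $[0,1]$, negative at $0$ and positive at $1$.
We have $q_2=1/\sqrt2$.
At $q=1/\sqrt2$, each further increment of $g$ adds at most $\sqrt2$ to the left side and $1+\sqrt2$ to the right side.
Hence $2q_g>\sqrt2$ for all $g\ge3$.

Let $\kappa=1/q$.
After the flag job starts and after each accepted probe, the adversary computes $\gamma=(\kappa-1)c+\lambda(g-2n)$ and acts as follows.
\begin{itemize}
\item If $c+\gamma\ge2-g\lambda$, or equivalently $\kappa c\ge2-2\lambda(g-n)$, stop.
\item Otherwise, release a probe at time $\theta=z+\gamma+\epsilon$.
\end{itemize}
We have to show that $\gamma\geq 0$ whenever a probe is released.
This is where (\ref{eq:q}) is used.

\begin{lemma}\label{lem:sequence}
Let $\lambda\ge0$, $w_1=1$ and $w_{n+1}=\kappa w_n+\lambda(g-2n)$.
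If $1\le n\le g$ and $w_{n+1}<2-g\lambda$, then $w_{n+1}\ge w_n$.
\end{lemma}
\begin{proof}
The differences $\delta_i=w_{i+1}-w_i$ satisfy $\delta_1=\kappa-1+\lambda(g-2)$ and $\delta_{i+1}=\kappa\delta_i-2\lambda$.
Suppose that $\delta_n<0$.
Then all later differences are negative, so $w_{g+1}\le w_{n+1}<2-g\lambda$ and $w_{g+1}<w_g$.
Let $\lambda^*=2(1-q)/g$, so that $\kappa-1=g\lambda^*/(2q)$.
Since $w_{g+1}=\kappa w_g-g\lambda$, the two inequalities say that
\begin{equation}\label{eq:contra}
w_g<2q\cdot\min\{1,\lambda/\lambda^*\}.
\end{equation}

On the other hand, $w_g=\kappa^{g-1}+\lambda\sum_{i=1}^{g-1}\kappa^{g-1-i}(g-2i)$.
Pairing the terms $i$ and $g-i$ shows that the sum is non-negative.
So $w_g$ is an affine function of $\lambda$ with non-negative coefficients.
At $\lambda=\lambda^*$, equation (\ref{eq:q}) gives
\[
q^{g-1}\delta_g=\delta_1-2\lambda^*\sum_{i=1}^{g-1}q^i=\lambda^*\Bigl(\frac{g}{2q}+g-2\sum_{i=0}^{g-1}q^i\Bigr)=0 ,
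\]
and therefore $w_g=g\lambda^*/(\kappa-1)=2q$.
It follows that $w_g\ge2q\cdot\min\{1,\lambda/\lambda^*\}$ for all $\lambda\ge0$, which contradicts (\ref{eq:contra}).
\qed
\end{proof}

\begin{theorem}\label{thm:small}
For every finite $g\ge2$, no deterministic online algorithm for busy time scheduling with uniform flexible jobs has a competitive ratio below $2q_g$.
\end{theorem}
\begin{proof}
We show that the rules above form a $2q$-strategy.
Initially $c=w_1$.
Suppose that $n\le g$, that $c\ge w_n$, and that the adversary does not stop.
Then $w_{n+1}\le c+\gamma<2-g\lambda$, and Lemma~\ref{lem:sequence} gives $\gamma\ge w_{n+1}-w_n\ge0$.
Moreover $z+\gamma\le c-1+\gamma<1$, so $\theta\in(z,z+2]$.
If the probe is accepted, the new cost is at least $c+\gamma\ge w_{n+1}$.
By induction, all releases with $n\le g$ are valid.

Suppose that the round reaches $n=g+1$.
At $n=g$ we had $\gamma\ge0$ and $c<2$, so $g\lambda\le2(\kappa-1)$ and thus $\lambda\le\kappa-1$.
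Any $g+1$ jobs cost at least $2$, because they use two machines or two of them are disjoint in time.
Hence now $\kappa c\ge2\kappa\ge2+2\lambda$, and the adversary stops.
This proves (S1).

We update the plans by Lemma~\ref{lem:endings}, which gives (S2).
After a stop, (\ref{eq:v}) implies $\Delta\Phi+2\lambda n\le2-2\lambda(g-n)\le\kappa c$.
After a refusal,
\[
\Delta\Phi+2\lambda n\le1+\theta-\lambda(g-2n)=1+z+(\kappa-1)c+\epsilon\le\kappa c+\epsilon .
\]
So (S3) holds with $\rho=2q$, and Lemma~\ref{lem:backlog} completes the proof.
\qed
\end{proof}

\subsection{Parallelism two}\label{sec:g2}
For $g=2$, Theorem~\ref{thm:small} only recovers the known bound of $\sqrt2$.
The next adversary opens like the one in \cite{AH24} and then puts a second decision to the algorithm.

\begin{lemma}\label{lem:g2_lb}
$R(2)\ge1.42$.
\end{lemma}
\begin{proof}
Let $\epsilon=0.001$, and write $\langle t\rangle$ for a rigid job released at time $t$.
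At time $0$, release $\langle0\rangle$ and a job $a$ with $e_a=6$.
If $\mathcal A$ pays at least $1.42$ for these two jobs, release nothing more, since the optimum is $1$.
Otherwise $\mathcal A$ starts $a$ on the machine of $\langle0\rangle$ at a time $x<0.42$.
Release $\langle x+\epsilon\rangle$, which needs another machine, so $\mathcal A$ has paid $2+x$.
The offline schedule runs $\langle0\rangle$ with $\langle x+\epsilon\rangle$ at cost $1+x+\epsilon$ and postpones $a$.
Next, release $\langle3\rangle$ and $\langle3.45\rangle$.

If $\mathcal A$ puts these two jobs on the same machine, release $\langle3.45+\epsilon\rangle$.
Then $ALG\ge4.45+x$.
Offline, we run $a$ with $\langle3\rangle$ and $\langle3.45\rangle$ with $\langle3.45+\epsilon\rangle$, so $OPT\le3+x+2\epsilon$.

Otherwise, release $\langle4\rangle$ and later $\langle6\rangle$.
Offline, we run $a$ with $\langle6\rangle$.
There are two cases.
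\begin{enumerate}
\item If $\mathcal A$ does not put $\langle4\rangle$ on the machine of $\langle3.45\rangle$, then $ALG\ge6+x$.
The jobs $\langle3\rangle$, $\langle3.45\rangle$ and $\langle4\rangle$ fit on one machine, so $OPT\le4+x+\epsilon$.
\item If it does, also release $\langle4+\epsilon\rangle$, which cannot join that machine.
Then $ALG\ge(2+x)+1+1.55+1+1=6.55+x$.
Running $\langle3\rangle$ with $\langle3.45\rangle$ and $\langle4\rangle$ with $\langle4+\epsilon\rangle$ gives $OPT\le4.45+x+2\epsilon$.
\end{enumerate}
The three ratios decrease in $x$.
At $x=0.42$ they are $\frac{4.87}{3.422}$, $\frac{6.42}{4.421}$ and $\frac{6.97}{4.872}$, all of which exceed $1.42$.
Repeating the construction every $8$ time units overcomes any additive constant.
\qed
\end{proof}

For the upper bound we use \alg{UniformScheduler} \cite{AH24} with a shorter waiting time, as was done for $g=\infty$ in \cite{AH24,LKT26}.
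Let $\alpha=\varphi-1=1/\varphi$.
A flag job starts on a new machine at its starting deadline and waits at most $\alpha$ for a partner.
The details are given in Algorithm~\ref{alg:pairs}.

\begin{algorithm}[hbt!]
\caption{\alg{GoldenPairs}}\label{alg:pairs}
\DontPrintSemicolon
$U\leftarrow\emptyset$; $f\leftarrow\bot$\tcp*{pending jobs, waiting flag job}
\ForEach{time $t$}{
  Insert the jobs with $r_j=t$ into $U$\;
  \While{some job in $U$ has starting deadline $t$, or $f\neq\bot$ and $t=e_f+\alpha$}{
    Remove from $U$ a job $j$ with smallest $e_j$, if $U\neq\emptyset$\;
    \eIf{$f=\bot$}{
      Start $j$ on a new machine; $f\leftarrow j$\;
    }{
      Start $j$, if it exists, on the machine of $f$; $f\leftarrow\bot$\;
    }
  }
}
\end{algorithm}

\begin{lemma}\label{lem:g2_ub}
For $g=2$ and uniform jobs, \alg{GoldenPairs} satisfies $ALG\le\varphi\cdot OPT$.
\end{lemma}
\begin{proof}
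Every job starts by its starting deadline, and every machine receives one or two jobs.
A machine with two jobs is busy for at most $1+\alpha$.
If the algorithm forms $m$ pairs, then
\[
ALG\le(|J|-2m)+(1+\alpha)m=|J|-(1-\alpha)m .
\]

Call jobs $i$ and $j$ \emph{compatible} if $[r_i-\alpha,e_i]$ and $[r_j-\alpha,e_j]$ intersect.
We show, by the usual exchange argument for interval graphs, that the pairs form a maximum matching of compatible jobs.
When $f$ becomes a flag job, it has the smallest starting deadline among all remaining jobs, released or not.
So a remaining job $j$ is compatible with $f$ exactly if $r_j\le e_f+\alpha$.
If such jobs exist, the algorithm pairs $f$ with one that has the smallest starting deadline, say $j$.
Take a maximum matching of the remaining jobs, including $f$, that does not contain $\{f,j\}$.
If $f$ or $j$ is unmatched, we can insert $\{f,j\}$ after deleting at most one pair.
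Otherwise the matching contains pairs $\{f,i\}$ and $\{j,k\}$.
Then $r_i-\alpha\le e_f\le e_k$ and $r_k-\alpha\le e_j\le e_i$, so we can replace them by $\{f,j\}$ and $\{i,k\}$.
The claim follows by induction.

Now consider a machine in an optimal schedule, with start times $s_1\le s_2\le\cdots$.
Since $g=2$, we have $s_{i+2}\ge s_i+1$.
Scan its jobs in this order.
If job $i+1$ exists and $s_{i+1}\le s_i+\alpha$, pair $i$ with $i+1$, mark $[s_i,s_i+1)$, and continue with job $i+2$.
Otherwise mark $[s_i,s_i+\alpha)$ and continue with job $i+1$.
The marked intervals are disjoint, and the machine is busy during them.
Paired jobs are compatible, as both of their intervals contain $s_i$.
So the scans of all machines form $m^*\le m$ pairs, and
\[
\varphi\cdot OPT\ge\varphi\bigl(m^*+\alpha(|J|-2m^*)\bigr)=|J|-(1-\alpha)m^*\ge ALG ,
\]
where we used $\varphi=1+\alpha$ and $\varphi\alpha=1$.
\qed
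\end{proof}

Lemmas~\ref{lem:g2_lb} and~\ref{lem:g2_ub} together give our last result.

\begin{theorem}\label{thm:two}
For parallelism $g=2$ and uniform flexible jobs, the best deterministic competitive ratio satisfies $\sqrt2<1.42\le R(2)\le\varphi<2$.
\end{theorem}

\end{document}
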